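# Generic Families of Mathematical Programs with Complementarity Constraints: Degeneracy, Error Bounds, and the Sharp Sensitivity Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—Smooth optimization problems depending on $s$ parameters are considered. The constraints may have any closed semialgebraic structure, including complementarity. It is proved that, after almost any polynomial of degree at most $s+3$ is added to the data, the following holds at *every* parameter value, without constraint qualifications or sufficient optimality conditions. The feasible set admits a local error bound with the exponent $1/(s+1)$, and its nonisolated points persist with this exponent. Local solutions and local minimum values are Hölder stable with the same exponent, provided that the perturbed problem is locally feasible. The exponent cannot be improved. It is also obtained for the KKT reformulation of bilevel problems with regular lower-level constraints, and as an upper estimate for the leader's decisions when the follower's variables enter polynomially and range over a compact semialgebraic set.

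## 1. INTRODUCTION

The sensitivity theory for abnormal problems developed by Izmailov [1] has two hypotheses. The first is an estimate

$$\operatorname{dist}(\bar x,D(\sigma))=O(|\sigma-\bar\sigma|^p) \tag{1.1}$$

for the distance from a solution $\bar x$ to the perturbed feasible set. The second is a sufficient optimality condition; the second-order one gives stability of solutions with the exponent $p/2$. For a *mathematical program with complementarity constraints* (MPCC), estimate (1.1) is derived in [1] from the regularity of one branch. The finer results there require the MPCC linear independence constraint qualification (MPCC-LICQ), which is accepted because it is generic [2].

However, such conditions are generic for an individual problem, whereas sensitivity analysis deals with families. In a family, they can fail at some parameter values in a way that no small change of the data removes. It is therefore natural to ask which estimates hold at *all* parameter values of a generic family.

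We show that the answer depends only on the number $s$ of parameters. For generic smooth data and semialgebraic constraint structure, (1.1) holds with $p=1/(s+1)$ at every nonisolated feasible point. Local solutions are stable with the same exponent whenever local feasibility is retained. The exponent is sharp, and it does not depend on the number of variables, constraints, or branches.

## 2. SENSITIVITY OF GENERIC FAMILIES OF OPTIMIZATION PROBLEMS

### 2.1. The Main Theorem

Consider the family

$$f(\sigma,x)\longrightarrow\min,\quad x\in D(\sigma)=\{x\in\mathbb R^n\mid (x,F(\sigma,x))\in K\}. \tag{2.1}$$

Here, $\sigma\in\mathbb R^s$, and $K\subset\mathbb R^n\times\mathbb R^l$, $l\ge1$, is a closed semialgebraic set. The function $f$ and the mapping $F$ are of class $C^{s+4}$ on $\mathbb R^s\times\mathbb R^n$; they need not be semialgebraic. This format covers equalities, inequalities, complementarity, semidefinite and rank constraints, and variational inequalities over closed convex semialgebraic sets.

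We say that a property holds for a *generic family* if, whatever the original data, it holds for

$$(f,F)(\sigma,x)+\pi(x)$$

for Lebesgue almost every polynomial mapping $\pi$ of degree at most $s+3$. Thus, $\pi$ is chosen once for the whole family, and its coefficients can be arbitrarily small. The set $K$ is not perturbed. We keep the notation $f,F$ for the modified data.

For a closed ball $B$ centered at $\bar x\in D(\bar\sigma)$, put

$$\omega(\sigma)=\inf_{x\in D(\sigma)\cap B}f(\sigma,x),\qquad S(\sigma)=\{x\in D(\sigma)\cap B\mid f(\sigma,x)=\omega(\sigma)\}.$$

We say that the *estimates of order $k$* hold at $(\bar\sigma,\bar x)$ if, for each sufficiently small $B$, there is a $C>0$ such that the following assertions are valid for all $\sigma$ near $\bar\sigma$, with $\Delta=C|\sigma-\bar\sigma|^{1/k}$.

(a) For all $x\in B$,
$$\operatorname{dist}(x,D(\bar\sigma))\le C\operatorname{dist}\big((x,F(\bar\sigma,x)),K\big)^{1/k}.$$

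(b) If $\bar x$ is not isolated in $D(\bar\sigma)$, then $\operatorname{dist}(\bar x,D(\sigma))\le\Delta$. If it is isolated, then $|x-\bar x|\le\Delta$ for all $x\in D(\sigma)\cap B$.

(c) Every local solution $x\in B$ to problem (2.1) satisfies $|x-\bar x|\le\Delta$.

(d) If $\bar x$ is a local solution for $\sigma=\bar\sigma$, then
$$f(\bar\sigma,x)\ge f(\bar\sigma,\bar x)+C^{-1}|x-\bar x|^{k+1}\quad\forall x\in D(\bar\sigma)\cap B, \tag{2.2}$$
and, whenever $D(\sigma)\cap B\ne\varnothing$,
$$\sup_{x\in S(\sigma)}|x-\bar x|\le\Delta,\qquad|\omega(\sigma)-\omega(\bar\sigma)|\le\Delta. \tag{2.3}$$

**Theorem 1.** *For a generic family (2.1), the estimates of order $s+1$ hold for every $\bar\sigma\in\mathbb R^s$ and every $\bar x\in D(\bar\sigma)$. Moreover, for $k=1,\dots,s$, the set of $\bar\sigma$ for which the estimates of order $k$ fail at some feasible point has Hausdorff dimension at most $s-k$.*

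By (b), the feasibility proviso in (d) matters only at isolated feasible points. There it is unavoidable, as the constraint $x^2+\sigma=0$ shows. The theorem is proved in Sections 3 and 4. In Section 5, we show that the exponent $1/(s+1)$ and the dimensions $s-k$ are sharp.

### 2.2. Relation to Known Results

For individual problems, generic regularity and quadratic growth go back to Spingarn and Rockafellar [3]. Their semialgebraic versions are due to Ioffe [4] and to Drusvyatskiy, Ioffe, and Lewis [5]. These are the closest predecessors of Theorem 1, and they correspond to $s=0$. In a family, results of this kind apply at almost every parameter value; see [6] for bilevel problems.

Statements about all parameter values have mostly been obtained by classifying singularities. Jongen, Jonker, and Twilt [7] did this for one-parameter nonlinear programs. Hamada, Hayano, and Teramoto [8] determine which constraint qualifications hold in generic families with up to four parameters. Our proof uses no classification.

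For smooth equations, the existence of *some* exponent in generic families follows from finite determinacy theory [9, 10]. For polynomial systems, explicit exponents are known [11], but they decay exponentially with the dimension. Without genericity, this is inevitable even for $s=1$: the system $x_1^2=\sigma$, $x_{i+1}^2=x_i$, $i<n$, has the exponent $2^{-n}$. We are not aware of an earlier determination of the generic exponent for arbitrary $s$, even for nonlinear programs.

## 3. THE ORDER OF DEGENERACY AND ITS CODIMENSION

We use the standard properties of semialgebraic sets: quantifier elimination, cell decomposition, semialgebraic choice, and the formula for the dimension of fibers (see [12]).

### 3.1. An Auxiliary Problem

To treat bilevel problems at the same time, we introduce a more general format. Its *data* are a mapping $P=(f,h,F):\mathbb R^n\to\mathbb R\times\mathbb R\times\mathbb R^l$. Fix a subvector $y$ of $x$, possibly empty. Let $Z$ be a semialgebraic set of points

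$$z=(x,w,\mu,\tau)\in\mathbb R^n\times\mathbb R^l\times\mathbb R^l\times\mathbb R$$

on which $\mu$ and $\tau$ are bounded. Consider the problem

$$\varphi_P(z)=f(x)+\tau\longrightarrow\min,\quad z\in Z,\quad E_P(z)=0, \tag{3.1}$$

where

$$E_P(z)=\Big(F(x)-w,\ \frac{\partial}{\partial y}\big(h+\langle\mu,F\rangle\big)(x)\Big).$$

Problem (2.1) corresponds to an empty $y$ and $Z=K\times\{0\}\times\{0\}$, in which case $h$ plays no role.

Fix a finite partition of $Z$ into semialgebraic smooth manifolds, called *strata*. Let $T_z$ be the tangent space at $z$ to the stratum containing $z$, and put $\Theta_P=(\varphi_P,E_P)$. For a multiplier $\Lambda=(\lambda_0,\lambda,\eta)$, whose components correspond to $\varphi_P$ and the two blocks of $E_P$, define

$$e_P(z,\Lambda)=\max\{\langle\Lambda,\Theta_P'(z)\xi\rangle\mid\xi\in T_z,\ |\xi|\le1\}.$$

The residuals of the Fritz John system and of its abnormal part are

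$$r_P(z)=|E_P(z)|+\min_{|\Lambda|=1}e_P(z,\Lambda),\qquad r^0_P(z)=|E_P(z)|+\min_{|\Lambda|=1,\ \lambda_0=0}e_P(z,\Lambda).$$

Every local solution $z$ to (3.1) satisfies $r_P(z)=0$. Otherwise, the restriction of $\Theta_P$ to the stratum would be a submersion at $z$, and there would be better feasible points arbitrarily close to $z$.

Let $k\ge1$ be an integer. We say that $P$ has *order at most $k$* at $\bar x$ if there are $c,\varepsilon>0$ such that

$$r_P(z)\ge c|x-\bar x|^k,\qquad r_P^0(z)\ge c|x-\bar x|^{k-1} \tag{3.2}$$

for all $z\in Z$ with $0<|x-\bar x|\le\varepsilon$. Otherwise, $\bar x$ is called a *$k$-degenerate point* of $P$. Inequalities of this type are familiar from Kuo's criterion [9].

From now on, $\nu=s+3$ and $1\le k\le s+1$. Since $\mu$ is bounded, any two data $P,\tilde P$ satisfy

$$|\Theta_P(z)-\Theta_{\tilde P}(z)|+|\Theta'_P(z)-\Theta'_{\tilde P}(z)|\le \mathrm{const}\cdot\max_{0\le j\le2}|(P-\tilde P)^{(j)}(x)|,\quad z\in Z. \tag{3.3}$$

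The left-hand side bounds the differences of both residuals. As $\nu-2\ge k$, whether $\bar x$ is $k$-degenerate for $P\in C^\nu$ depends only on the Taylor polynomial of $P$ of degree $\nu$ at $\bar x$. We denote this polynomial by $J_{\bar x}P$.

### 3.2. The Codimension Estimate

We need the Puiseux theorem with parameters (see [13]) in the following form.

**Lemma 1.** *Let $V\subset\mathbb R^d$ be an open box. Let $\psi(a,t)$ be a semialgebraic function defined, for each $a\in V$, for all sufficiently small $t>0$. After $V$ is replaced by a smaller box, $\psi$ is analytic on some product $V\times(0,t_0)$, and either it vanishes there or*

$$\psi(a,t)=t^\alpha b(a,t^{1/q}).$$

*Here, $\alpha$ is rational, $q$ is a positive integer, $b$ is analytic near $V\times\{0\}$, and $b(a,0)\neq0$. In the latter case, for each $a\in V$,*

$$\partial_a\psi=O(|\psi|),\qquad t\,\partial_t\psi=(\alpha+o(1))\psi\quad\text{as }t\to0+. \tag{3.4}$$

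We recall the reason. By cell decomposition, $\psi$ can be assumed analytic on a product. It is a root of a squarefree polynomial over $\mathbb R[a,t]$. In a complex neighborhood of a generic point $(a,0)$, the leading coefficient and the discriminant can vanish only for $t=0$. Hence the roots are single-valued in $(a,t^{1/q})$, with at most a pole at $t=0$. It remains to avoid the zeros of the first nonzero coefficient of the expansion.

The next assertion is the main step. We attach to each degenerate problem an arc along which (3.2) fails, and we differentiate this arc with respect to the data. Differentiation along semialgebraic families of arcs is a known device in asymptotic Sard-type theorems (cf. [14]). Here, it yields one linear condition on the data for each order of vanishing.

**Proposition 1.** *Let $\mathcal P$ be a finite-dimensional affine space of polynomial data with direction space $\mathcal P_0$, and let $U\subset\mathbb R^n$ be semialgebraic. Assume that, at each $\bar x\in U$, every Taylor polynomial of degree $\nu$ is realized by an element of $\mathcal P_0$. Then the data having a $k$-degenerate point in $U$ form a semialgebraic subset of codimension at least $k$ in $\mathcal P$.*

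**Proof.** We treat the two inequalities in (3.2) separately. In the first case, put $\rho=r$ and $\kappa=k$. In the second, put $\rho=r^0$ and $\kappa=k-1$.

Let $\mathcal C$ be the set of $P\in\mathcal P$ for which, at some $\bar x\in U$, the inequality in question fails for all $c,\varepsilon>0$. This set is semialgebraic by quantifier elimination. Suppose that it is nonempty, and let $d=\dim\mathcal C$. Take a semialgebraic analytic immersion $a\mapsto P_a\in\mathcal C$ of an open box $V\subset\mathbb R^d$.

*Step 1: a family of arcs.* Choose a point of failure $\bar x(a)\in U$ semialgebraically. The function

$$t\longmapsto t^{-\kappa}\inf\{\rho_{P_a}(z)\mid z\in Z,\ |x-\bar x(a)|=t\}$$

is semialgebraic and has lower limit zero as $t\to0+$. Therefore, it is finite for small $t$ and tends to zero. By semialgebraic choice, there are semialgebraic mappings $z(a,t)\in Z$ and $\Lambda(a,t)$ with $|\Lambda|=1$ such that, for each $a$,

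$$|x(a,t)-\bar x(a)|=t,\qquad|E_{P_a}(z(a,t))|+e_{P_a}(z(a,t),\Lambda(a,t))=o(t^\kappa). \tag{3.5}$$

In the second case, $\lambda_0\equiv0$.

By (3.5), $w-F(x)\to0$, so each arc $z(a,\cdot)$ is bounded near $t=0$. Hence the limit

$$v(a)=\lim_{t\to0+}\varphi_{P_a}(z(a,t))$$

exists and is semialgebraic in $a$. Define $\psi_0$ and $\psi_1$ by

$$(\psi_0,\psi_1)(a,t)=\Theta_{P_a}(z(a,t))-(v(a),0). \tag{3.6}$$

Thus, $\psi_0\to0$ and $\psi_1=o(t^\kappa)$.

Apply Lemma 1 successively to $v$, to the components of $z$, $\psi_0$, and $\psi_1$, and to the index of the stratum containing $z(a,t)$. This index is then constant on a product $V\times(0,t_0)$. Fix $a$ in the resulting box. The vectors $\partial_{a_i}z$ and $t\,\partial_tz$ belong to $T_z$, and they are bounded by (3.4). Also by (3.4),

$$\partial_a\psi_1=o(t^\kappa),\qquad t\,\partial_t\psi_1=o(t^\kappa). \tag{3.7}$$

*Step 2: a condition on the tangent vectors to $\mathcal C$.* Differentiate (3.6) with respect to $t$ and take the scalar product with $t\Lambda$. By (3.5) and (3.7),

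$$\lambda_0\,t\,\partial_t\psi_0=o(t^\kappa).$$

Since $\psi_0\to0$, either $\psi_0\equiv0$ or its exponent $\alpha$ in Lemma 1 is positive. The second relation in (3.4) gives $\lambda_0\psi_0=o(t^\kappa)$, and then the first one gives

$$\lambda_0\,\partial_a\psi_0=o(t^\kappa). \tag{3.8}$$

For polynomial data $Q=(q_f,q_h,q_F)$, put

$$\Phi_t(Q)=\lambda_0q_f(x)+\langle\lambda,q_F(x)\rangle+\Big\langle\eta,\frac{\partial}{\partial y}\big(q_h+\langle\mu,q_F\rangle\big)(x)\Big\rangle,$$

where $x$, $\mu$, and $\Lambda$ are evaluated at $(a,t)$. Let $Q\in\mathcal P_0$ be the derivative of $P_a$ in a direction $\dot a\in\mathbb R^d$. Differentiate (3.6) in this direction and take the scalar product with $\Lambda$. In view of (3.5), (3.7), and (3.8), we obtain

$$\Phi_t(Q)-\lambda_0\langle v'(a),\dot a\rangle=o(t^\kappa).$$

Consequently, the linear subspace

$$\mathcal N=\{Q\in\mathcal P_0\mid\Phi_t(Q)=o(t^\kappa)\}$$

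has dimension at least $d-1$ in the first case and at least $d$ in the second.

*Step 3: $\mathcal N$ has codimension at least $\kappa+1$.* The semialgebraic arcs $\Lambda$ and $(x-\bar x)/t$ have limits $(\bar\lambda_0,\bar\lambda,\bar\eta)$ and $\bar\xi$, both of unit length. If $\eta\not\equiv0$ for small $t$, write $\eta=t^\beta(\hat\eta+o(1))$ with $\hat\eta\ne0$ and $\beta\ge0$. Otherwise, put $\beta=\infty$.

Choose an affine function $\ell$ with $\ell(\bar x)=0$ and $\langle\ell',\bar\xi\rangle\neq0$. If $\beta<\infty$, require also that $\langle\partial\ell/\partial y,\hat\eta\rangle\ne0$. Along the arc, $\ell$ is of exact order $t$.

We construct $Q_0,\dots,Q_\kappa$ such that $\Phi_t(Q_j)$ is of exact order $t^{\alpha_j}$, with distinct $\alpha_j\in[0,\kappa]$. Use the first applicable case below; in the last two cases, $|\bar\lambda|=1$.

1. If $\bar\lambda_0\ne0$, take $Q_j=(\ell^j,0,0)$. Then $\alpha_j=j$.
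2. If $\beta=0$, take $Q_j=(0,\ell^{j+1},0)$. Then $\alpha_j=j$.
3. If $\beta>1$, take $Q_j=(0,0,\ell^j\bar\lambda)$. The term containing $\eta$ is $o(t^j)$, so $\alpha_j=j$.
4. If $0<\beta\le1$, take $Q_0=(0,0,\bar\lambda)$ and $Q_j=(0,\ell^j,0)$ for $j\ge1$. Then $\alpha_0=0$ and $\alpha_j=j-1+\beta$.

Replace each $Q_j$ by an element of $\mathcal P_0$ with the same Taylor polynomial at $\bar x$. This changes $\Phi_t(Q_j)$ by $O(t^\nu)=o(t^\kappa)$. Since the exponents are distinct and do not exceed $\kappa$, no nontrivial linear combination of the $Q_j$ belongs to $\mathcal N$.

Hence $d-1\le\dim\mathcal P-(k+1)$ in the first case, and $d\le\dim\mathcal P-k$ in the second. The proposition is proved.

### 3.3. Smooth Families

Let $\mathcal T$ be the space of polynomial data of degree at most $\nu$.

**Theorem 2.** *Let $P(\sigma,x)$ be of class $C^{s+4}$. For almost every $\pi\in\mathcal T$, the data $P(\sigma,\cdot)+\pi$ have order at most $s+1$ at every point, for every $\sigma\in\mathbb R^s$. Moreover, for almost every $\pi$ and $1\le k\le s$, the set of $\sigma$ for which these data have a $k$-degenerate point has Hausdorff dimension at most $s-k$.*

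**Proof.** Let $\mathcal D_k$ be the semialgebraic set of pairs $(\bar x,T)\in\mathbb R^n\times\mathcal T$ such that $\bar x$ is $k$-degenerate for $T$. We first show that

$$\dim\mathcal D_k\le\dim\mathcal T-k. \tag{3.9}$$

Let $\mathcal P$ be the space of polynomial data of degree at most $2\nu+1$. Let $W$ be the semialgebraic set of pairs $(\bar x,R)\in\mathbb R^n\times\mathcal P$ such that $\bar x$ is the *only* $k$-degenerate point of $R$. The projection of $W$ to $\mathcal P$ is injective. By Proposition 1, $\dim W\le\dim\mathcal P-k$.

Now consider the mapping $W\to\mathcal D_k$ given by $(\bar x,R)\mapsto(\bar x,J_{\bar x}R)$. Fix $(\bar x,T)\in\mathcal D_k$. The point $\bar x$ is $k$-degenerate for every element of the affine space $\{R\in\mathcal P\mid J_{\bar x}R=T\}$.

The direction space of this affine space contains $\ell^{\nu+1}Q$ for all $Q\in\mathcal T$ and all affine functions $\ell$ vanishing at $\bar x$. It therefore realizes all Taylor polynomials at every point other than $\bar x$. By Proposition 1 with $U=\mathbb R^n\setminus\{\bar x\}$, the elements having a second $k$-degenerate point form a subset of positive codimension.

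Thus, the fiber over each point of $\mathcal D_k$ has dimension $\dim\mathcal P-\dim\mathcal T$. Hence $\dim W=\dim\mathcal D_k+\dim\mathcal P-\dim\mathcal T$, which proves (3.9).

Let $A_k$ be the set of pairs $(\sigma,\pi)$ for which $P(\sigma,\cdot)+\pi$ has a $k$-degenerate point. It is the image of $\mathbb R^s\times\mathcal D_k$ under the $C^1$ mapping

$$(\sigma,\bar x,T)\longmapsto\big(\sigma,\ T-J_{\bar x}P(\sigma,\cdot)\big).$$

Therefore, its Hausdorff dimension is at most $\dim\mathcal T+s-k$. For $k=s+1$, its projection to $\mathcal T$ has measure zero.

For $k\le s$, we use Eilenberg's inequality for Hausdorff measures [15, 2.10.25]:

$$\int^*_{\mathcal T}\mathcal H^\delta(\{\sigma\mid(\sigma,\pi)\in A_k\})\,d\pi\le\mathrm{const}\cdot\mathcal H^{\delta+\dim\mathcal T}(A_k).$$

The right-hand side vanishes for every $\delta>s-k$. Taking a sequence of values $\delta$ decreasing to $s-k$ gives the second assertion. The theorem is proved.

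## 4. SENSITIVITY ANALYSIS AT A POINT OF FINITE ORDER

Let $P(\sigma,x)$ be of class $C^{s+4}$, and assume that $P(\bar\sigma,\cdot)$ satisfies (3.2) at $\bar x$. We use the subscript $\sigma$ for objects associated with $P(\sigma,\cdot)$ and omit it for $\sigma=\bar\sigma$. By (3.3), there is an $L>0$ such that

$$|\Theta_\sigma(z)-\Theta(z)|+|\Theta_\sigma'(z)-\Theta'(z)|\le L|\sigma-\bar\sigma| \tag{4.1}$$

for $\sigma$ near $\bar\sigma$ and $z\in Z$ with $|x-\bar x|\le\varepsilon$. Here, $D(\sigma)$ denotes the projection of the feasible set of (3.1) to the $x$-space.

The following lemma takes the place of a constraint qualification. Its proof is the usual penalization argument associated with Ekeland's principle [16].

**Lemma 2.** *Let $Z$ be closed, and put $\theta=2^{1-k}c/5$. Let $z^0\in Z$, with $0<t=|x^0-\bar x|\le\min\{1,\varepsilon/2\}$. Assume that $\tilde E=E_{\tilde P}$, where $\tilde P\in C^2$, satisfies $|\tilde E(z^0)|\le\theta t^k$ and*

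$$|\tilde E(z)-E(z)|+|\tilde E'(z)-E'(z)|\le\theta t^{k-1}\quad\text{for } z\in Z,\ |x-\bar x|\le2t.$$

*Then there is a $z\in Z$ such that*

$$\tilde E(z)=0,\qquad|z-z^0|\le\frac{|\tilde E(z^0)|}{2\theta t^{k-1}}\le\frac t2.$$

**Proof.** Let $z$ minimize the coercive function $|\tilde E(\cdot)|+2\theta t^{k-1}|\cdot-z^0|$ over $Z$. Comparison with $z^0$ gives the required distance estimate and $|\tilde E(z)|\le\theta t^k$. In particular, $t/2\le|x-\bar x|\le3t/2$.

Suppose that $\tilde E(z)\neq0$. Then the derivative of $|\tilde E|$ along the stratum of $z$ has norm at most $2\theta t^{k-1}$. Using the multiplier $(0,\tilde E(z)/|\tilde E(z)|)$, we obtain

$$r^0(z)\le\theta t^k+2\theta t^{k-1}+\theta t^{k-1}<5\theta t^{k-1}=c(t/2)^{k-1}.$$

This contradicts (3.2). The lemma is proved.

**Theorem 3.** *Under the assumptions of this section, the following assertions hold.*

(i) *If $\sigma$ is near $\bar\sigma$, $z\in Z$, $|x-\bar x|\le\varepsilon$, and $r_\sigma(z)=0$, then*
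$$|x-\bar x|\le(L|\sigma-\bar\sigma|/c)^{1/k}.$$

(ii) *Let $Z$ be closed, let $\tau=0$ on $Z$, and let $\bar x\in D(\bar\sigma)$. Then assertions* (b)–(d) *of Subsection 2.1 hold. Moreover, for all $z\in Z$ with $x$ near $\bar x$,*
$$\operatorname{dist}(x,D(\bar\sigma))\le(|E(z)|/\theta)^{1/k}. \tag{4.2}$$

**Proof.** If $r_\sigma(z)=0$, then $r(z)\le L|\sigma-\bar\sigma|$ by (4.1), and (i) follows from (3.2). Under the assumptions of (ii), any feasible $z$ lying over a local solution $x$ is a local solution to (3.1). Hence (i) implies (c).

*Estimate (4.2).* Put $t=|x-\bar x|$. If $\theta t^k\le|E(z)|$, it suffices to use the feasible point $\bar x$. Otherwise, Lemma 2 with $\tilde E=E$ gives

$$\operatorname{dist}(x,D(\bar\sigma))\le\frac{|E(z)|}{2\theta t^{k-1}}\le(|E(z)|/\theta)^{1/k}.$$

*Assertion* (b). If $\bar x$ is isolated in $D(\bar\sigma)$, then $\operatorname{dist}(x,D(\bar\sigma))=|x-\bar x|$ near $\bar x$. The assertion then follows from (4.1) and (4.2).

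Let $\bar x$ be nonisolated, and put $T=J_{\bar x}P(\bar\sigma,\cdot)$. By (3.3),

$$|E_T(z)-E(z)|+|E_T'(z)-E'(z)|=o(|x-\bar x|^k). \tag{4.3}$$

Apply Lemma 2 with $\tilde E=E_T$ at feasible points $z^0$ with $x^0\to\bar x$, $x^0\neq\bar x$. It shows that the set

$$\{|x-\bar x|\mid z\in Z,\ E_T(z)=0\}$$

contains arbitrarily small positive numbers. Being semialgebraic, it contains an interval $(0,t_1)$.

For $\sigma\neq\bar\sigma$ near $\bar\sigma$, put $t=(2L|\sigma-\bar\sigma|/\theta)^{1/k}$. Choose $z^0\in Z$ with $E_T(z^0)=0$ and $|x^0-\bar x|=t$. By (4.1) and (4.3),

$$|E_\sigma(z^0)|\le\theta t^k/2+o(t^k).$$

Lemma 2 therefore applies with $\tilde E=E_\sigma$ and gives $\operatorname{dist}(\bar x,D(\sigma))\le3t/2$.

*Assertion* (d). Write $f=f(\bar\sigma,\cdot)$. Let $B_0$ be a closed ball centered at $\bar x$, of radius at most $\varepsilon$, on which $\bar x$ is optimal. Put $\gamma=2^{-k}c/3$. Suppose that a feasible point $z^0$ satisfies

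$$f(x^0)<f(\bar x)+\gamma t^{k+1},$$

where $t=|x^0-\bar x|$ is at most half the radius of $B_0$.

Let $z$ minimize $f(x)+2\gamma t^k|z-z^0|$ over the compact set of feasible points with $x\in B_0$. Then $|z-z^0|<t/2$. Thus, $x$ is interior to $B_0$, and $|x-\bar x|>t/2$.

If $E'(z)$ restricted to $T_z$ is not surjective, then $r(z)=0$. If it is surjective, the feasible points of the stratum form a manifold near $z$, and the derivative of $\varphi$ along this manifold has norm at most $2\gamma t^k$. Hence $e(z,\Lambda)\le2\gamma t^k$ for some $\Lambda$ with $\lambda_0=1$, and normalizing $\Lambda$ does not increase $e$. In both cases,

$$r(z)\le2\gamma t^k<c(t/2)^k,$$

contrary to (3.2). This proves (2.2).

If $\bar x$ is isolated, the first estimate in (2.3) follows from (b). Otherwise, (b) gives $\limsup_{\sigma\to\bar\sigma}\omega(\sigma)\le\omega(\bar\sigma)$. The mapping $D$ has a closed graph, since $Z$ is closed and $\mu$ is bounded. By (2.2) and compactness, all points of $S(\sigma)$ tend to $\bar x$. They are therefore interior to $B$ and are local solutions, so (c) applies.

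The second estimate in (2.3) follows from the first one and the local Lipschitz continuity of $f$ in $(\sigma,x)$. The theorem is proved.

**Proof of Theorem 1.** Apply Theorems 2 and 3 with an empty $y$ and $Z=K\times\{0\}\times\{0\}$. The unused component $h$ is discarded by Fubini's theorem. Only (a) remains to be verified.

Let $(x',w')\in K$ be a point nearest to $(x,F(\bar\sigma,x))$, and let $\delta$ be the distance between them. Then $|x-x'|\le\delta$ and $|F(\bar\sigma,x')-w'|=O(\delta)$. Estimate (4.2) at $(x',w',0,0)$ yields (a). The theorem is proved.

## 5. PROBLEMS WITH COMPLEMENTARITY CONSTRAINTS AND SHARPNESS OF THE ESTIMATES

Consider the family of MPCCs

$$f(\sigma,x)\longrightarrow\min,\quad G(\sigma,x)\ge0,\quad H(\sigma,x)\ge0,\quad\langle G(\sigma,x),H(\sigma,x)\rangle=0, \tag{5.1}$$

where $G$ and $H$ take values in $\mathbb R^m$ and all data are of class $C^{s+4}$. This is problem (2.1) with $F=(G,H)$ and

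$$K=\mathbb R^n\times\{(a,b)\mid a\ge0,\ b\ge0,\ \langle a,b\rangle=0\}.$$

Polynomials are added only to $f$, $G$, and $H$, so the complementarity structure is preserved. As in [1], a feasible point is *weakly stationary* if the gradient of $f$ is a linear combination of the gradients of the vanishing components of $G$ and $H$.

**Theorem 4.** *For a generic family (5.1), the estimates of order $s+1$ hold for every $\bar\sigma$ and every $\bar x\in D(\bar\sigma)$. In addition:*

(i) *for $\sigma$ near $\bar\sigma$, all weakly stationary points $x$ near $\bar x$ satisfy $|x-\bar x|=O(|\sigma-\bar\sigma|^{1/(s+1)})$;*

(ii) *if $\bar x$ is a local solution, then, for all sufficiently large $C$, it is an unconstrained local minimizer of*
$$f(\bar\sigma,x)+C\,\big|\min\{G(\bar\sigma,x),H(\bar\sigma,x)\}\big|^{1/(s+1)}.$$

**Proof.** Stratify $K$ according to which components of $(a,b)$ vanish. Weak stationarity then implies $r_\sigma=0$, so (i) follows from Theorems 2 and 3.

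The distance from $(x,a,b)$ to $K$ is at most $\sqrt2\,|\min\{a,b\}|$. Assertion (ii) follows from estimate (a) by comparing $x$ with a nearest feasible point. The theorem is proved.

For $s=1$, we obtain the exponent $1/2$ for solutions, as in [1, Theorem 8], with genericity in place of the regular branch and the second-order condition. Assertion (ii) gives an explicit power, for generic families, in the fractional exact penalties of [17]. If $G$ is a subvector of $x$ that must remain unperturbed, it can be included in the definition of $K$. Polynomials are then added to $f$ and $H$ only.

The degeneracies in the next two examples survive every sufficiently small perturbation $\pi$.

**Example 1.** Let $s\ge1$, $n=m=1$, $f=x$, $H=1$, and

$$G(\sigma,x)=x^{s+1}+\sigma_sx^{s-1}+\dots+\sigma_2x+\sigma_1.$$

Near zero, the constraints reduce to $G=0$. The mapping $(\sigma,x)\mapsto(G,\partial_xG,\dots,\partial_x^sG)$ vanishes at zero and has a nonsingular Jacobian there. For every small $\pi$, its perturbation maps a neighborhood of zero diffeomorphically onto a neighborhood of zero.

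Hence, for $1\le k\le s$, the pairs $(\bar\sigma,\bar x)$ in which $\bar x$ is a root of multiplicity exactly $k+1$ form a nonempty manifold of dimension $s-k$. Its projection to the parameter space is an immersion, because $\partial_x^{k+1}G\neq0$.

At such a pair, $\bar x$ is an isolated feasible point and therefore a local solution. Change $\sigma_1$ by a small $t$ of the appropriate sign. The nearby feasible points then lie at a distance of exact order $|t|^{1/(k+1)}$ from $\bar x$, and $\omega$ changes by the same order. Thus, the dimension $s-k$ in Theorem 1 is attained.

For $k=s$, we see that the exponent $1/(s+1)$ cannot be increased in (a), (c), (2.3), or the second part of (b). Replacing the constraints by $G\ge0$ and decreasing $\sigma_1$ proves the same for the first part of (b).

The degree of $\pi$ must grow with $s$. Indeed, replace $x^{s+1}$ by $x^N$ with $N>s+1$. Perturbations of $G$ of degree less than $s$ merely shift $\sigma$, and they leave the exponent $1/N$ in place.

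**Example 2.** Let $s\ge2$ be even, $n=3$, $m=1$, $G=x_2$, $H=x_3$, and

$$f(\sigma,x)=x_1^{s+2}+\sigma_sx_1^s+\dots+\sigma_1x_1+x_2+x_3.$$

For small $\pi$, the functions $(x_1,G,H)$ are local coordinates, and $f$ increases in the last two. The MPCC-LICQ holds near zero, and the local solutions there lie on the curve $G=H=0$.

As in Example 1, there is a pair $(\bar\sigma,\bar x)$ at which the derivatives of $f$ of orders $1,\dots,s+1$ along this curve vanish, while the next one is positive. The growth order at $\bar x$ is exactly $s+2$. A change of $\sigma_1$ by $t$ moves the solution by a distance of exact order $|t|^{1/(s+1)}$. Thus, for even $s$, neither the growth order nor the exponent for solutions can be improved even under the MPCC-LICQ.

## 6. SENSITIVITY ANALYSIS FOR BILEVEL PROBLEMS

An MPCC obtained from a bilevel problem is not a generic MPCC. Its constraints contain both the lower-level functions and their derivatives, and its objective does not involve the multipliers. Generic properties of individual problems of this kind are studied in [18], and nonconvex lower levels with one leader variable are studied in [19]. We show that the exponent $1/(s+1)$ remains valid when only the functions defining the bilevel problem are perturbed.

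Let $x=(u,y)$, and let $X\subset\mathbb R^n$ be closed and semialgebraic. The lower-level problem is

$$h(\sigma,u,y)\longrightarrow\min_y,\quad F(\sigma,u,y)\le0. \tag{6.1}$$

Let $D(\sigma)$ consist of the points $x\in X$ for which $y$ satisfies the Karush–Kuhn–Tucker (KKT) conditions of (6.1). We minimize $f(\sigma,x)$ over $D(\sigma)$. Wherever these conditions characterize the solutions to (6.1), this is the optimistic bilevel problem.

**Theorem 5.** *Let $f,h,F$ be of class $C^{s+4}$. After almost any polynomial mapping in $x$ of degree at most $s+3$ is added to $(f,h,F)$, assertions* (b)–(d) *hold with $k=s+1$ for every $\bar\sigma$ and every $\bar x\in D(\bar\sigma)$ at which (6.1) satisfies the Mangasarian–Fromovitz constraint qualification.*

**Proof.** For each positive integer $R$, put

$$Z_R=\{(x,w,\mu,0)\mid x\in X,\ w\le0,\ \mu\ge0,\ \langle\mu,w\rangle=0,\ |\mu|\le R\}.$$

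Exclude the union of the null sets given by Theorem 2 for these sets. Under the constraint qualification, the lower-level multipliers are uniformly bounded near $(\bar\sigma,\bar x)$. Hence, for some $R$ and all $\sigma$ near $\bar\sigma$, the set $D(\sigma)$ coincides in a fixed neighborhood of $\bar x$ with the projection of the feasible set of (3.1) for $Z=Z_R$. It remains to apply Theorem 3. The theorem is proved.

No uniqueness of the lower-level multipliers and no second-order condition at either level is required.

For a nonconvex lower level, the KKT conditions do not describe the follower's response. We can still estimate the leader's decision if the follower's variables enter polynomially.

Now let $x\in X$ denote the leader's variables only, and let $y$ range over a compact semialgebraic set $Y$. Let $g_0,\dots,g_m$ be polynomials in $y$ whose coefficients are $C^{s+4}$ functions of $(\sigma,x)$. The follower globally minimizes $g_1$ over $\{y\in Y\mid g_i\le0,\ i\ge2\}$. Denote by $\Omega(\sigma,x)$ the minimum of $g_0$ over the follower's solution set or, in the pessimistic formulation, the maximum. Put $\Omega=+\infty$ if this set is empty.

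**Theorem 6.** *Add a polynomial in $x$ of degree at most $s+3$ to each coefficient of $g_0,\dots,g_m$, including the constant terms. For almost every choice of these polynomials, every pair $(\bar\sigma,\bar x)$ has a neighborhood in which all local minimizers $x$ of $\Omega(\sigma,\cdot)$ on $X$ with a finite value satisfy*

$$|x-\bar x|=O(|\sigma-\bar\sigma|^{1/(s+1)}).$$

*In particular, for every $\sigma$, each bounded set contains finitely many such minimizers.*

**Proof.** Let $F(\sigma,x)$ be the vector of all coefficients. By quantifier elimination, $\Omega=\Psi(F)$ for a fixed semialgebraic function $\Psi$. Since $Y$ is compact, the finite values of $\Psi$ are bounded on bounded sets.

Consider (3.1) without the second block of equations, with $f=0$ and

$$Z_R=\{(x,w,0,\Psi(w))\mid x\in X,\ |\Psi(w)|\le R\},\quad R=1,2,\dots.$$

Apply Theorem 2 to all these sets; it does not require them to be closed. Adding a polynomial to $f$ has the same effect on the leader's objective as adding it to the constant term of $g_0$. By Fubini's theorem, we may fix the polynomial added to $f$ and absorb it into this term.

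For large $R$, every local minimizer under consideration near $(\bar\sigma,\bar x)$ lifts to a local solution to (3.1), at which $r_\sigma=0$. The estimate follows from Theorem 3(i). Taking $\sigma=\bar\sigma$ shows that these minimizers have no accumulation points. The theorem is proved.

Theorem 6 is an upper estimate only. It does not assert that a local minimizer persists, and it gives no estimate for the follower's response or for the value of $\Omega$, which can be discontinuous.
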